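\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbf{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}
\title[The Cost of a Deterministic Shift]{The Worst-Case Cost of a Deterministic Shift for Well-Conditioned Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aggarwal showed that a deterministic shift attains the sub-Gaussian Orlicz--Wasserstein shifted R\'enyi divergence between translates of an isotropic Gaussian at order $q=1$, but not at higher orders. We determine the worst-case factor lost by shifting one translate straight toward the other, over all strongly log-concave, log-smooth noise laws of condition number at most $\kappa$. The factor has a closed form for every $1\le q<\infty$ and is the same for every finite Orlicz function. It equals $(\kappa+1)^2/(4\kappa)$ at $q=1$, and is $q\kappa-\frac1{q-1}+o(1)$ for fixed $q>1$ as $\kappa\to\infty$. For $W_\infty$ shifts the factor is unchanged at $q=1$, and is asymptotic to $\kappa$ for fixed $q>1$.
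\end{abstract}

\maketitle

\section{Introduction}

In \cite{Agg}, Aggarwal settles a conjecture of Altschuler and Chewi \cite[Conjecture B.1]{AC}, according to which the best use of a sub-Gaussian shift budget between two translates of an isotropic Gaussian is to slide one straight toward the other. This is correct for the Kullback--Leibler divergence. For R\'enyi orders $q>1$, a small perturbation does strictly better. Two questions remain: how much of the positive result survives for other noise laws, and how large the failure can be. In this note we answer both with one sharp constant, for the class of well-conditioned log-concave laws that is standard in sampling. We first fix the setting.

An Orlicz function is a convex $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It defines the norm $\norm{Z}_\psi=\inf\{\lambda>0:\ee\,\psi(\norm Z/\lambda)\le1\}$, and $W_\psi(\mu,\mu')$ is the infimum of $\norm{X-X'}_\psi$ over couplings of $\mu$ and $\mu'$. For $1<q<\infty$ let
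$$R_q(\mu\|\nu)=\frac1{q-1}\log\int\Big(\frac{d\mu}{d\nu}\Big)^q d\nu,$$
with value $\infty$ unless $\mu\ll\nu$, and let $R_1=\KL$. The shifted divergence of \cite{AC} is
$$R^{(w)}_{q,\psi}(\mu\|\nu)=\inf\{R_q(\mu'\|\nu):W_\psi(\mu,\mu')\le w\}.$$

Call a differentiable function $F$ on a real Hilbert space \emph{$\kappa$-conditioned} if $F-\frac12\norm\cdot^2$ and $\frac\kappa2\norm\cdot^2-F$ are both convex. Call a probability measure $\nu$ on $\R^d$ $\kappa$-conditioned if, after a dilation, it has density $e^{-V}$ with $V$ $\kappa$-conditioned. For a smooth potential this says that the Hessian lies between $\alpha I_d$ and $\kappa\alpha I_d$ for some $\alpha>0$. Our results are invariant under dilation, so we take $\alpha=1$ throughout. The $1$-conditioned laws are the isotropic Gaussians.

Write $\nu_x$ for the law of $Y+x$, where $Y\sim\nu$. Given $x\in\R^d$ and $w>0$, set
$$s=w\,\psi^{-1}(1),\qquad m=\norm x,\qquad v=(1-s/m)\,x.$$
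We assume $s<m$, since otherwise the shifted divergence is zero. Translating $\nu_x$ to $\nu_v$ uses the budget $w$ exactly, and we call this the \emph{straight shift}. To state how much it can lose, put
$$r=q(q-1)\kappa,\qquad r_*=\frac{(\kappa-1)(2\kappa-1)}{\kappa^2},$$
and
\begin{equation}\label{eq:C}
C(q,\kappa)=
\begin{cases}
\dfrac{q(\kappa+1)^2}{2\kappa-r(\kappa+1)+2\sqrt{\kappa^2+r(\kappa+1)}}, & r<r_*,\\[3ex]
\dfrac{2q}{1-r+\sqrt{(1-r)^2+4q(q-1)}}, & r\ge r_*.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $q,\kappa\in[1,\infty)$ and let $\psi$ be an Orlicz function. For every $\kappa$-conditioned $\nu$ on $\R^d$ and all $x,w$ with $0<s<m$,
\begin{equation}\label{eq:main}
\frac{R_q(\nu_v\|\nu)}{C(q,\kappa)}\ \le\ R^{(w)}_{q,\psi}(\nu_x\|\nu)\ \le\ R_q(\nu_v\|\nu).
\end{equation}
For each $q$, $\kappa$, $\psi$ and $d\ge2$, no smaller constant works for all such $\nu,x,w$. If $r\ge r_*$, the same is true for $d=1$.
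\end{theorem}

The right inequality is just feasibility. The content is the left inequality and its sharpness, which have the following consequences.
\begin{itemize}
\item $C(1,\kappa)=1+\frac{(\kappa-1)^2}{4\kappa}$. At $\kappa=1$ this recovers \cite[Theorem 4]{Agg}. That theorem does not extend exactly to any $\kappa>1$, but its error is only of second order in $\kappa-1$.
\item $C(q,1)=q$, which is the full size of the gap found in \cite[Theorem 8]{Agg}.
\item For fixed $q>1$, $C(q,\kappa)=q\kappa-\frac1{q-1}+o(1)$ as $\kappa\to\infty$.
\item The passage from $\kappa/4$ to $q\kappa$ takes place when $q-1$ is of order $1/\kappa$. If $\kappa\to\infty$ with $r$ fixed, then $C/\kappa$ tends to $1/(4-r)$ for $r\le2$ and to $1-1/r$ for $r\ge2$.
\end{itemize}
When $r\ge r_*$, and in particular whenever $q\ge1.3$, choosing the best feasible translation in place of the straight one does not improve the constant (Corollary~\ref{cor:best}). Section~\ref{sec:inf} treats the original shifted divergence of Feldman, Mironov, Talwar and Thakurta \cite{FMTT}, which uses $W_\infty$.

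The best bound that we know how to extract from earlier work has $q\kappa$ in place of $C(q,\kappa)$. It combines the mean estimate \cite[Lemma 3]{Agg}, Talagrand's inequality for strongly log-concave measures \cite{BL}, and the stationary form $R_q(\nu_v\|\nu)\le q\kappa\norm v^2/2$ of the shift Harnack inequality of \cite{AC2}. We have $C(q,\kappa)<q\kappa$ for all $\kappa>1$. To reach the exact value, we reduce to an inequality between four values of one convex function and prove it by choosing multipliers. This is in the spirit of the performance estimation method of Drori and Teboulle \cite{DT}. The number $C(1,\kappa)$ is Kantorovich's constant, and the case $q=1$ of Lemma~\ref{lem:four} below can also be obtained by applying the tight rate for gradient descent of de Klerk, Glineur and Taylor \cite[Theorem 4.2]{dKGT} to a Legendre transform.

We use the standard bounds $\KL(\mu\|\nu)\le R_q(\mu\|\nu)\le\log\norm{d\mu/d\nu}_\infty$ (see \cite{vEH}) and two further known results. The first is a transport inequality of Bobkov and Ledoux \cite{BL}, in the form given in \cite[Proposition 1]{CE}. An optimal coupling exists in it because the cost is continuous and nonnegative. The second is the duality between smoothness and strong convexity \cite[Theorem 18.15]{BC}.

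\begin{lemma}\label{lem:transport}
Let $\nu=e^{-V}dy$ with $V$ $\kappa$-conditioned, and let $\KL(\rho\|\nu)<\infty$. Then there is a coupling $(Y,Y+\xi)$ of $\nu$ and $\rho$ such that
$$\ee\big[V(Y+\xi)-V(Y)-\ip{\nabla V(Y)}{\xi}\big]\le\KL(\rho\|\nu).$$
\end{lemma}

\begin{lemma}\label{lem:dual}
Let $g$ be a continuous convex function on a real Hilbert space, and let $L>0$. If $\frac L2\norm\cdot^2-g$ is convex, then so is $g^*-\frac1{2L}\norm\cdot^2$, where $g^*$ is the Legendre transform of $g$.
\end{lemma}

From now on we write $p=q-1$ and $L=\kappa-1$.

\section{The lower bound}

The proofs use $C(q,\kappa)$ only through the following relations.

\begin{lemma}\label{lem:constant}
Let $C=C(q,\kappa)$ and set
$$M=\kappa(1+pC),\qquad h=\min\Big\{\kappa,\frac{M+1}2\Big\},\qquad k=M+1-h.$$
Then $q\le C\le q\kappa$ and
\begin{equation}\label{eq:rel}
C=\frac{qhk}{M},\qquad 1\le h\le k,\qquad qh\le M.
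\end{equation}
Moreover $h=\kappa$ if $r\ge r_*$, and $h=k$ if $r<r_*$.
\end{lemma}

\begin{proof}
For $c\ge0$ let
$$\Phi(c)=\max_{1\le t\le\kappa}\ qt\Big(1-\frac{t-1}{\kappa(1+pc)}\Big)\ \in\ [q,q\kappa].$$
For each $t$, the expression being maximized is concave in $c$ and positive at $c=0$. Hence $\Phi(c)/c$ is continuous and strictly decreasing, and $\Phi$ has a unique fixed point. For the moment let $C$ denote this fixed point, and define $M,h,k$ from it. The maximum defining $\Phi(C)$ is attained at $t=h$, which gives $C=qhk/M$. The inequalities $1\le h\le k$ are immediate, and $C\ge1$ gives $M\ge q\kappa\ge qh$.

Next, $h=\kappa$ if and only if $pC\ge L/\kappa$, and otherwise $h=k$. We claim that this condition is equivalent to $r\ge r_*$. Both hold when $\kappa=1$, and both fail when $\kappa>1$ and $q=1$. In the remaining case let $c_0=L/(\kappa p)$. Then $C\ge c_0$ if and only if $\Phi(c_0)\ge c_0$. Since $\Phi(c_0)=q\kappa^2/(2\kappa-1)$, this is the inequality $r\ge r_*$.

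Finally, for $h=\kappa$ the equation $C=qhk/M$ reads
$$pC^2+(1-r)C-q=0,$$
and for $h=(M+1)/2$ it reads
$$\kappa p(4-r)C^2+2\big(2\kappa-r(\kappa+1)\big)C-q(\kappa+1)^2=0.$$
We use the second equation only when $r<r_*<2$. In each case there is exactly one positive root, and it is given by \eqref{eq:C}.
\end{proof}

We keep the notation $C,M,h,k$ in this section and the next. The main step involves no probability.

\begin{lemma}\label{lem:four}
Let $F$ be a $\kappa$-conditioned function on a real Hilbert space with $F(0)=\min F=0$, and let $\ip{\xi}{v}\ge\norm v^2$. If $q>1$, then for every $y$,
\begin{equation}\label{eq:four}
F(y+v)-\frac qp\,F(y)\le C(q,\kappa)\,F(\xi).
\end{equation}
Also $F(v)\le C(1,\kappa)F(\xi)$.
\end{lemma}

\begin{proof}
The last claim follows from \eqref{eq:four} by taking $y=0$ and letting $q\downarrow1$, so let $q>1$. If $\kappa=1$, then $F=\frac12\norm\cdot^2$, and the left side of \eqref{eq:four} is at most $\frac q2\norm v^2\le qF(\xi)$. So let $\kappa>1$.

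Put $g=F-\frac12\norm\cdot^2$. This function is convex with $g(0)=0$ and $\nabla g(0)=0$, so $g^*(0)=0$. Let $\gamma=\nabla g(y+v)$ and $B=g^*(\gamma)-\norm\gamma^2/(2L)$. Equality in the Fenchel--Young inequality gives
\begin{equation}\label{eq:exact}
g(y+v)=\ip{\gamma}{y+v}-B-\frac{\norm\gamma^2}{2L}.
\end{equation}
By Lemma~\ref{lem:dual}, $g^*(t\gamma)\le tB+t^2\norm\gamma^2/(2L)$ for $0\le t\le1$. Hence for every $z$,
\begin{equation}\label{eq:minorant}
g(z)\ge t\big(\ip\gamma z-B\big)-\frac{t^2\norm\gamma^2}{2L}.
\end{equation}

Let $\tau=h/(M-ph)$, which lies in $(0,1]$ by \eqref{eq:rel}. Apply \eqref{eq:minorant} at $z=y$ with $t=(1-\tau)p/q$, and at $z=\xi$ with $t=\tau/C$. When these are combined with \eqref{eq:exact}, the terms in $B$ cancel:
$$g(y+v)-\frac qp\,g(y)-Cg(\xi)\le\ip{\gamma}{v+\tau y-\tau\xi}-\frac{\norm\gamma^2}{2L}\Big(1-\frac pq(1-\tau)^2-\frac{\tau^2}{C}\Big).$$
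Put $\omega=\tau\gamma$, so that $\gamma=(M/h-p)\omega$ and $(1-\tau)\gamma=(M/h-q)\omega$. By the identity $(t-p)^2-\frac pq(t-q)^2=t^2/q-p$, the right side equals
\begin{equation}\label{eq:gpart}
\Big(\frac Mh-p\Big)\ip\omega v+\ip{\omega}{y-\xi}-\frac{\norm\omega^2}{2L}\Big(\frac{M^2}{qh^2}-p-\frac1C\Big).
\end{equation}

We now add back the quadratic part of $F$, and eliminate $y$ and $\xi$ by completing squares. For $y$,
$$\frac12\norm{y+v}^2-\frac q{2p}\norm y^2+\ip\omega y\le\frac12\norm v^2+\frac p2\norm{v+\omega}^2.$$
For $\xi$, the hypothesis $\ip\xi v\ge\norm v^2$ gives
\begin{align*}
-\frac C2\norm\xi^2-\ip\omega\xi&\le-\frac C2\norm\xi^2+\ip{qhv-\omega}{\xi}-qh\norm v^2\\
&\le\frac{\norm{qhv-\omega}^2}{2C}-qh\norm v^2.
\end{align*}
Let $S=F(y+v)-\frac qpF(y)-CF(\xi)$. Combining these two bounds with \eqref{eq:gpart}, and using $\kappa(p+1/C)=M/C$, we obtain
$$2S\le\Big(q-2qh+\frac{q^2h^2}C\Big)\norm v^2+2\Big(\frac Mh-\frac{qh}C\Big)\ip\omega v-\frac1L\Big(\frac{M^2}{qh^2}-\frac MC\Big)\norm\omega^2.$$
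Since $1/C=M/(qhk)$ and $M=h+k-1$, this is
$$2S\le-\frac{k-h}{k}\Big[q(h-1)\norm v^2-\frac{2M}h\ip\omega v+\frac{M^2}{qLh^2}\norm\omega^2\Big].$$
If $h=k$, the right side is zero. Otherwise $h<k$ and $h-1=L$, so the bracket is $\frac1{qL}\norm{qLv-\frac Mh\omega}^2\ge0$. In both cases $S\le0$.
\end{proof}

We pass to measures by applying the lemma in a space of random displacements. Write $\bar\rho$ for the mean of $\rho$.

\begin{theorem}\label{thm:mean}
Let $\nu$ be $\kappa$-conditioned, $1\le q<\infty$ and $v\in\R^d$. If $\rho$ has a finite first moment and $\ip{\bar\rho-\bar\nu}{v}\ge\norm v^2$, then
$$R_q(\nu_v\|\nu)\le C(q,\kappa)\,\KL(\rho\|\nu).$$
Consequently \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
We may assume $\KL(\rho\|\nu)<\infty$. The function $\Delta(y)=V(y+v)-V(y)$ is Lipschitz, so it has all exponential moments under $\nu$. A change of variables gives
\begin{equation}\label{eq:renyi}
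R_1(\nu_v\|\nu)=\ee_\nu\Delta,\qquad R_q(\nu_v\|\nu)=\frac1p\log\ee_\nu e^{p\Delta}\quad(q>1).
\end{equation}
Let $\pi$ be the probability measure with $d\pi/d\nu\propto e^{p\Delta}$. For $q>1$, computing $\KL(\pi\|\nu)$ shows that
$$R_q(\nu_v\|\nu)=\ee_\pi\Delta-\frac1p\KL(\pi\|\nu).$$

Apply Lemma~\ref{lem:transport} to $\rho$ and to $\pi$, and glue the two couplings along their common marginal. This gives $Y\sim\nu$, $Y+\xi\sim\rho$ and $Y+\eta\sim\pi$ on one probability space $\Omega$. For a random vector $\zeta$ on $\Omega$ define
$$F(\zeta)=\ee\big[V(Y+\zeta)-V(Y)-\ip{\nabla V(Y)}{\zeta}\big]\ \ge\ \tfrac12\,\ee\norm\zeta^2.$$
Then $F(\xi)\le\KL(\rho\|\nu)$ and $F(\eta)\le\KL(\pi\|\nu)$, so $\xi,\eta\in L^2(\Omega;\R^d)$. On this Hilbert space $F$ is $\kappa$-conditioned, with gradient $\nabla V(Y+\zeta)-\nabla V(Y)$ and with $F(0)=\min F=0$.

Regard $v$ as a constant random vector. Our hypothesis says $\ee\ip\xi v\ge\norm v^2$, so Lemma~\ref{lem:four} applies. Since $\ee\nabla V(Y)=0$, we have $\ee_\nu\Delta=F(v)$ and $\ee_\pi\Delta=F(\eta+v)-F(\eta)$. Thus $R_1(\nu_v\|\nu)=F(v)$, and for $q>1$,
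\begin{equation}\label{eq:lift}
R_q(\nu_v\|\nu)\le F(\eta+v)-\frac qp\,F(\eta).
\end{equation}
In either case $R_q(\nu_v\|\nu)\le CF(\xi)\le C\,\KL(\rho\|\nu)$.

To deduce \eqref{eq:main} we bound the mean as in \cite[Lemma 3]{Agg}. Let $W_\psi(\nu_x,\rho)\le w$. For each $w'>w$ there is a coupling whose displacement $D$ satisfies $\ee\,\psi(\norm D/w')\le1$, and Jensen's inequality gives $\ee\norm D\le w'\psi^{-1}(1)$. Hence $\norm{\bar\rho-\bar\nu-x}\le s$. For $v=(1-s/m)x$ this implies
$$\ip{\bar\rho-\bar\nu}{v}\ge(m-s)\norm v=\norm v^2.$$
Therefore $R_q(\rho\|\nu)\ge\KL(\rho\|\nu)\ge R_q(\nu_v\|\nu)/C$.
\end{proof}

\section{The extremal examples}

Our examples are Gaussians whose curvature jumps from $1$ to $\kappa$ across a hyperplane. They have two parameters $a,\beta\in[0,1]$, which set the angle between the hyperplane and the shift, and the position of the hyperplane. Put
$$u=ae_1+\sqrt{1-a^2}\,e_2,\qquad b=\kappa p a\beta,\qquad F(z)=\frac12\norm z^2+\frac L2(z_1-b)_+^2$$
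on $\R^d$, where $d\ge2$. When $a=1$ we also allow $d=1$. For $N\ge1$ let $F_N(z)=N^2F(z/N)$, and let $\nu$ have density $e^{-F_N}/Z_N$. This law is $\kappa$-conditioned. Below, $N\to\infty$ with all other parameters fixed, and implied constants do not depend on $N$.

Since $b\ge0$, we have $\kappa^{-1/2}\le(2\pi)^{-d/2}Z_N\le1$. So $\nu$ is at most $\sqrt\kappa$ times the standard Gaussian measure, and its tails and moments are bounded uniformly in $N$. Since $\nabla F_N$ is $\kappa$-Lipschitz and vanishes at $0$, we also have
\begin{equation}\label{eq:taylor}
\big|F_N(Nz+z')-N^2F(z)\big|\le\kappa N\norm z\norm{z'}+\frac\kappa2\norm{z'}^2.
\end{equation}
We first estimate the cost of the straight shift.

\begin{lemma}\label{lem:straight}
Let $J=\frac12\big(q(1+La^2)-La^2\kappa p\beta^2\big)$. Then
$$R_q(\nu_{Nu}\|\nu)\ge JN^2-O(N).$$
\end{lemma}

\begin{proof}
If $q=1$, then $b=0$ and $J=F(u)$, and the claim follows from \eqref{eq:renyi} and \eqref{eq:taylor}.

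Let $q>1$. On the half-space $z_1\ge b$,
$$2F(z)=\kappa\Big(z_1-\frac{Lb}\kappa\Big)^2+\sum_{i\ge2}z_i^2+\frac{Lb^2}\kappa.$$
The point $y=pu+(Lb/\kappa)e_1$ satisfies $y_1-b=pa(1-\beta)\ge0$. So $y$ and $y+u$ lie in this half-space, and
$$2F(y)=p^2(1+La^2)+\frac{Lb^2}\kappa,\qquad 2F(y+u)=q^2(1+La^2)+\frac{Lb^2}\kappa.$$
It follows that $F(y+u)-\frac qpF(y)=J$. By \eqref{eq:renyi},
$$R_q(\nu_{Nu}\|\nu)=\frac1p\log\Big(\frac1{Z_N}\int e^{pF_N(z+Nu)-qF_N(z)}\,dz\Big).$$
Restrict the integral to the unit ball around $Ny$ and apply \eqref{eq:taylor}.
\end{proof}

The competing shift translates the bulk of $\nu_x$, and sends its tails all the way back by $x$. The second move is affordable because $\psi$ is finite, and it makes the density with respect to $\nu$ bounded.

\begin{lemma}\label{lem:competitor}
Let $\psi$ be an Orlicz function, and let $\zeta\in\R^d$ satisfy $\ip\zeta u>1$. For each $N$ there are $x,w$ with $0<s<m$ and $v=Nu$ such that
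$$R^{(w)}_{q,\psi}(\nu_x\|\nu)\le F(\zeta)N^2+O(N).$$
\end{lemma}

\begin{proof}
As $T\to\infty$ we have $T-\norm{Tu-\zeta}\to\ip\zeta u$. Fix $T>1$ with $\norm{Tu-\zeta}<T-1$. Write $t_0=\psi^{-1}(1)$, and take $x=NTu$ and $w=N(T-1)/t_0$. Then $s=N(T-1)$ and $v=Nu$.

Let $Y\sim\nu$, and for a radius $K$ to be chosen set
$$X=Y+x,\qquad X'=Y+N\zeta\,\mathbf 1_{\{\norm Y\le K\}}.$$
Then
$$\ee\,\psi\Big(\frac{\norm{X-X'}}w\Big)\le\psi\Big(t_0\frac{\norm{Tu-\zeta}}{T-1}\Big)+\pp(\norm Y>K)\,\psi\Big(\frac{t_0T}{T-1}\Big).$$
The first term is less than $1$ because $\psi$ is strictly increasing. So we can fix $K$, independent of $N$, for which the sum is at most $1$. The law $\rho$ of $X'$ is then feasible. By \eqref{eq:taylor},
$$\frac{d\rho}{d\nu}\le1+\sup_{\norm z\le K}e^{F_N(z+N\zeta)-F_N(z)}\le e^{F(\zeta)N^2+O(N)},$$
which bounds $R_q(\rho\|\nu)$ as required.
\end{proof}

The next theorem completes the proof of Theorem~\ref{thm:main}.

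\begin{theorem}\label{thm:sharp}
Fix $q$, $\kappa$ and $\psi$. The constant $C(q,\kappa)$ in \eqref{eq:main} cannot be lowered in any dimension $d\ge2$, nor in dimension $1$ if $r\ge r_*$.
\end{theorem}

\begin{proof}
Choose $a\in[0,1]$ with $La^2=h-1$, taking $a=1$ if $\kappa=1$. When $r\ge r_*$ we have $h=\kappa$, so $a=1$ and $d=1$ is allowed. Choose $\beta=C/k=qh/M$, which is at most $1$ by \eqref{eq:rel}. Since $\kappa pC=M-\kappa$ and $qh=CM/k$, we get $b=a(M-\kappa)/k$ and
$$2J=\frac{CM}k-(h-1)\frac{C(M-\kappa)}{k^2}=\frac C{k^2}\big(M^2-(h-1)(2M-\kappa)\big).$$

Now let $\xi=(Mu-La\,e_1)/k$. Then $\ip\xi u=(M-h+1)/k=1$ and $\xi_1-b=a/k$. Therefore
$$2F(\xi)=\frac{M^2-2MLa^2+L^2a^2+La^2}{k^2}=\frac{M^2-(h-1)(2M-\kappa)}{k^2},$$
so $J=CF(\xi)>0$. Apply Lemma~\ref{lem:straight}, and Lemma~\ref{lem:competitor} with $\zeta=(1+\varepsilon)\xi$:
$$\liminf_{N\to\infty}\frac{R_q(\nu_v\|\nu)}{R^{(w)}_{q,\psi}(\nu_x\|\nu)}\ge\frac{CF(\xi)}{F((1+\varepsilon)\xi)}.$$
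The right side tends to $C$ as $\varepsilon\downarrow0$.
\end{proof}

\begin{corollary}\label{cor:best}
Suppose $r\ge r_*$, which holds for every $\kappa$ when $q\ge1.3$. Then for every Orlicz function $\psi$,
$$\sup\ \frac{\min_{\norm{v'-x}\le s}R_q(\nu_{v'}\|\nu)}{R^{(w)}_{q,\psi}(\nu_x\|\nu)}=C(q,\kappa),$$
where the supremum is over all dimensions, all $\kappa$-conditioned $\nu$, and all $x,w$ with $0<s<m$.
\end{corollary}

\begin{proof}
The ratio is at most $C$ by \eqref{eq:main}. By \eqref{eq:renyi} and H\"older's inequality, $v'\mapsto R_q(\nu_{v'}\|\nu)$ is convex, and it is minimized at $0$. In dimension $1$ the minimum in the numerator is therefore attained at $v'=v$, and Theorem~\ref{thm:sharp} applies. Finally, with $t=1-1/\kappa$,
$$r_*/\kappa=t-t^3\le\frac2{3\sqrt3}<0.39,$$
whereas $r/\kappa=q(q-1)\ge0.39$ for $q\ge1.3$.
\end{proof}

\section{The case of \texorpdfstring{$W_\infty$}{W-infinity} shifts}\label{sec:inf}

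Let $R^{(s)}_{q,\infty}(\mu\|\nu)$ be the infimum of $R_q(\mu'\|\nu)$ over laws $\mu'$ that can be coupled with $\mu$ so that $\norm{X-X'}\le s$ almost surely. Let $C_\infty(q,\kappa)$ be the supremum of
$$R_q(\nu_v\|\nu)\big/R^{(s)}_{q,\infty}(\nu_x\|\nu)$$
over all dimensions, all $\kappa$-conditioned $\nu$, and all $x,s$ with $0<s<m$. The move on the tails in Lemma~\ref{lem:competitor} is now forbidden. We show that this removes the factor $q$ but leaves the factor $\kappa$.

\begin{theorem}\label{thm:inf}
We have $C_\infty(1,\kappa)=(\kappa+1)^2/(4\kappa)$. For $1<q<\infty$ we have $C_\infty(q,\kappa)\le\min\{\kappa,C(q,\kappa)\}$, and if moreover $\sqrt\kappa\ge q/(q-1)$, then
$$C_\infty(q,\kappa)\ge1+(\sqrt\kappa-1)^2.$$
\end{theorem}

\begin{proof}
Every feasible $\rho$ satisfies $\norm{\bar\rho-\bar\nu-x}\le s$, so Theorem~\ref{thm:mean} gives $C_\infty\le C$. For $q=1$, repeat the proof of Lemma~\ref{lem:competitor} with $X'=Y+N\zeta$. Then $\norm{X-X'}\le s$, and $\KL(\nu_{N\zeta}\|\nu)=F(\zeta)N^2+O(N)$ by \eqref{eq:renyi} and \eqref{eq:taylor}. The proof of Theorem~\ref{thm:sharp} now gives $C_\infty(1,\kappa)=C(1,\kappa)$. From here on let $q>1$.

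\emph{The upper bound $\kappa$.} The function $F$ in \eqref{eq:lift} satisfies $\norm{\nabla F}^2\le2\kappa F$. Hence
$$R_q(\nu_v\|\nu)\le\sqrt{2\kappa F(\eta)}\,\norm v+\frac\kappa2\norm v^2-\frac{F(\eta)}p\le\frac{q\kappa}2\norm v^2,$$
which is the bound from \cite{AC2} quoted in the introduction. It remains to show that $R_q(\rho\|\nu)\ge q\norm v^2/2$ for feasible $\rho$.

Let $u=x/m$ and $\Lambda(\theta)=\log\ee_\nu e^{\theta\ip uy}$. By the Brascamp--Lieb inequality \cite{BrL}, a unit linear functional has variance at most $1$ under any law with a $1$-strongly convex potential. So $\Lambda''\le1$. Thus $\theta^2/2-\Lambda(\theta)$ is convex and vanishes at $0$, which gives
$$\Lambda(\theta)-\frac pq\,\Lambda\Big(\frac{q\theta}p\Big)\ge-\frac{\theta^2}{2p}.$$
Feasibility provides $Y\sim\nu$ and $X'\sim\rho$ with $\ip u{X'}\ge\ip uY+\norm v$ almost surely. For $\theta\ge0$, H\"older's inequality then gives
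$$\theta\norm v+\Lambda(\theta)\le\log\ee_\rho e^{\theta\ip uy}\le\frac pq\,R_q(\rho\|\nu)+\frac pq\,\Lambda\Big(\frac{q\theta}p\Big).$$
Taking $\theta=p\norm v$ yields $R_q(\rho\|\nu)\ge q\norm v^2/2$.

\emph{The lower bound.} Assume $\sqrt\kappa\ge q/p$. Take the example of the previous section with $d=2$,
$$La^2=\kappa-\sqrt\kappa,\qquad\beta^2=\frac q{p\,\kappa^{3/2}}\le1.$$
Then $J=\frac q2\big(1+(\sqrt\kappa-1)^2\big)$ in Lemma~\ref{lem:straight}. Let $x=mu$ and $s=m-N$, so that $v=Nu$. It suffices to prove
\begin{equation}\label{eq:goal}
\limsup_{m\to\infty}R^{(s)}_{q,\infty}(\nu_x\|\nu)\le\frac q2N^2+O(N).
\end{equation}

Minimizing $F$ over the line $\ip uz=t$ gives
$$U(t)=\frac{t^2}2+\frac{L(at-b)_+^2}{2(1+L(1-a^2))}=\frac{t^2}2+\frac{\sqrt\kappa-1}2(t-\lambda)_+^2,$$
where $\lambda=b/a$ satisfies $\lambda^2=qp\sqrt\kappa$. We claim that
\begin{equation}\label{eq:U}
U(t+1)-\frac qp\,U(t)\le\frac q2\qquad(t\in\R).
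\end{equation}
For $t\le\lambda-1$ this is the inequality $(t+1)^2-\frac qpt^2\le q$. On $[\lambda,\infty)$ we have $2U(t)=\sqrt\kappa\,(t-t_1)^2+qp(\sqrt\kappa-1)$ for a constant $t_1$. There the same inequality bounds the left side of \eqref{eq:U} by $\frac q2\sqrt\kappa-\frac q2(\sqrt\kappa-1)=\frac q2$. On $[\lambda-1,\lambda]$ the left side has second derivative $\sqrt\kappa-q/p\ge0$, so it is largest at an endpoint. This proves \eqref{eq:U}.

Let $\tilde\nu$ be the law of $\ip uY$, and let $U_N(t)=N^2U(t/N)$. The restriction of $F_N$ to any line is $\kappa$-conditioned, so the density of $\tilde\nu$ is $e^{-U_N+O(1)}$ uniformly on $\R$. Hence
$$R_q(\tilde\nu_{N+1}\|\tilde\nu)=\frac1p\log\int e^{pU_N(t+N+1)-qU_N(t)}\,dt+O(1).$$
We have $U_N(t)\ge t^2/2$ and $|U_N'(t)|\le\kappa|t|$. So for a large enough constant $A$, the exponent is at most $-t^2/4$ when $|t|\ge AN$. When $|t|\le AN$, it is at most $pqN^2/2+O(N)$ by \eqref{eq:U}. Thus
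\begin{equation}\label{eq:marginal}
R_q(\tilde\nu_{N+1}\|\tilde\nu)\le\frac q2N^2+O(N).
\end{equation}

Finally, given $Y\sim\nu$, draw $Y'$ from the conditional law of $\nu$ on the line $\ip uz=\ip uY+N+1$. The density $f$ of $Y'$ with respect to $\nu$ depends only on $\ip uz$, and $\frac qp\log\norm f_{L^q(\nu)}=R_q(\tilde\nu_{N+1}\|\tilde\nu)$. Set $X'=Y'$ if $\norm{Y'-Y}^2\le2m$, and $X'=Y+Nu$ otherwise. In the first case
$$\norm{Y+x-X'}^2\le m^2-2m(N+1)+2m\le s^2,$$
and in the second case the displacement has length exactly $s$. So the law of $X'$ is feasible. Its density with respect to $\nu$ is at most $f+f_m$, where $f_m$ is the contribution of the second case. We have $0\le f_m\le d\nu_{Nu}/d\nu\in L^q(\nu)$, and $\int f_m\,d\nu\to0$ as $m\to\infty$. By dominated convergence $\norm{f_m}_{L^q(\nu)}\to0$, so \eqref{eq:marginal} gives \eqref{eq:goal}.
\end{proof}

\subsection*{Note:}
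We do not determine the exact value of $C_\infty(q,\kappa)$ when $q,\kappa>1$, nor the supremum in Corollary~\ref{cor:best} when $r<r_*$.

\end{document}
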